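\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[letterpaper,margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ab}{a_{\mathrm B}}
\newcommand{\anv}{a_{\mathrm{NV}}}
\newcommand{\alc}{a_{\mathrm{LC}}}
\title{Higher-Order Accuracy of Loss-Calibrated Variational Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
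Decisions computed by \emph{loss-calibrated variational Bayes} (LCVB) are known to be consistent. We determine how close they are to the exact Bayes decision in smooth parametric models. The answer depends on the symmetries of the variational family. When the KL gap is bounded, the distance is $O(n^{-1/2})$ for an arbitrary family and $O(n^{-1})$ for a translation invariant one. It is $O(n^{-3/2})$ for an affine invariant family with light tails, and $O(n^{-2})$ if its members are also symmetric. All four orders are attained, and we compute the limiting constants for mean-field, skewed and Gaussian families. The last three orders persist under any risk sensitivity $\gamma_n=o(n)$, whereas the `naive' Gaussian mean-field decision has an error of order $\gamma_n/n$.
\end{abstract}

\section{Introduction}
This paper studies how accurately \emph{loss-calibrated variational Bayes} (LCVB) reproduces the Bayes decision. Let $G(a,\theta)>0$ be the risk of a decision $a\in\cA\subset\R^s$ under a parameter $\theta\in\R^d$. Let $\pi_n$ be the posterior given $n$ observations, and let $\theta_0$ be the true parameter. The decision we would like to compute is
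\begin{equation}\label{eq:bayes}
\ab\in\arg\min_{a\in\cA}B_n(a),\qquad B_n(a):=\frac1\gamma\log\E_{\pi_n}[G(a,\theta)^\gamma].
\end{equation}
For $\gamma=1$ this is the usual Bayes rule. A general $\gamma=\gamma_n>0$ gives the risk-sensitive rule of \cite{JHR23}. LCVB, which is due to Lacoste-Julien, Husz\'ar and Ghahramani \cite{LHG}, replaces $B_n$ by a variational bound over a family $\cQ$ of densities. We write $\alc$ for the resulting decision. Naive variational Bayes (NVB) approximates $\pi_n$ without reference to $G$, and yields a decision $\anv$.

Jaiswal, Honnappa and Rao \cite[Propositions 3.1 and 4.3]{JHR19} show that the LCVB posterior and decision are consistent, building on Wang and Blei \cite{WB}. In \cite{JHR23} they obtain convergence rates for the posterior and the optimal value, also in nonparametric models; see \cite{ZG} for ordinary variational posteriors. Nguyen et al.\ \cite{NWGA} show that a bounded KL gap preserves consistency in any metric space. These results compare the approximation with the truth, at a resolution no finer than the statistical error $n^{-1/2}$. They leave open how much is lost by using $\alc$ in place of $\ab$, and whether calibration gains anything over NVB.

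Finer results exist for uncalibrated approximations in particular families. Han and Yang \cite{HY} locate the mean-field mean up to $o(n^{-1/2})$. Katsevich and Rigollet \cite{KR} show that the Gaussian approximation recovers the posterior mean and covariance up to $O(n^{-2})$, and they identify its leading error term. Plummer \cite{Pl} sketches an expansion of order $n^{-1}$ for asymptotically Gaussian approximations that share their center with the posterior. Margossian and Saul \cite{MS} obtain exact recovery of the mean when the target itself is symmetric.

Our main result, Proposition~\ref{prop:lc}, is the almost sure bound
\[
|\alc-\ab|=O(n^{-k/2}),
\]
where $k\in\{1,2,3,4\}$ measures the symmetry of $\cQ$ and the KL gap is taken to be bounded. No parametric form is imposed on $\cQ$, and the posterior need not be symmetric or log-concave. Nor does the KL gap have to vanish: uniform distributions on ellipsoids achieve $n^{-2}$, as Gaussians do. For $k\ge2$ the bound holds for every $\gamma_n=o(n)$, and the limiting constants that we compute do not depend on $\gamma_n$. By contrast, Proposition~\ref{prop:nv} shows that the Gaussian mean-field NVB error grows linearly in $\gamma_n$. Calibration therefore improves the order of accuracy when $\gamma_n\to\infty$, while for $\gamma=1$ either method can be the better one. These conclusions concern fixed dimension, and they require more smoothness than the local asymptotic normality assumed in \cite{JHR19}.

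The proofs use the Stein identities that a variational optimizer inherits from the invariances of $\cQ$. Such identities appear in \cite{KR} for Gaussians and in \cite{BBEW} for group actions. We use them to cancel Taylor terms, as is done with zero-variance control variates \cite{AC}. The idea of recovering posterior information from tilted approximations goes back to the fully exponential Laplace method \cite{TK} and to linear response variational Bayes \cite{GBJ}.

Section~\ref{sec:vb} defines the two algorithms. Section~\ref{sec:post} treats the approximate posterior and Section~\ref{sec:dec} the decisions. Section~\ref{sec:ex} works out the newsvendor problem and shows that every rate is attained. Proofs are in the appendix.

\section{Decision-theoretic Variational Bayes}\label{sec:vb}
Write $f=\log G$, $f_0(a)=f(a,\theta_0)$ and $A^*=\arg\min_{\cA} f_0$. As in \cite{JHR19}, we study global optimizers and assume that they exist. They need not be unique, and every statement holds for every selection.

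\subsection{The Naive Variational Bayes (NVB) Algorithm}
The ordinary variational posterior and its \emph{KL gap} are
\[
q^*\in\arg\min_{q\in\cQ}\KL(q\|\pi_n),\qquad \kappa_n:=\KL(q^*\|\pi_n).
\]
NVB substitutes $q^*$ for $\pi_n$ in \eqref{eq:bayes}. Thus $\anv$ minimizes $N_n(a):=\gamma^{-1}\log\E_{q^*}[G(a,\theta)^\gamma]$.

\subsection{The Loss-Calibrated Variational Bayes (LCVB) Algorithm}
For $0\le t\le\gamma$ let $p_{a,t}\propto G(a,\cdot)^t\pi_n$ be the tilted posterior. Its KL projection onto $\cQ$ is
\[
q_{a,t}\in\arg\max_{q\in\cQ}\big\{t\,\E_qf(a,\theta)-\KL(q\|\pi_n)\big\},
\]
where only densities with finite divergence compete. The LCVB approximate posterior is $q_{a,\gamma}$, and
\begin{equation}\label{eq:lc}
\alc\in\arg\min_{a\in\cA}F_n(a),\qquad
F_n(a):=\frac1\gamma\Big(\max_{q\in\cQ}\big\{\gamma\E_qf(a,\theta)-\KL(q\|\pi_n)\big\}+\kappa_n\Big).
\end{equation}
Adding $\kappa_n$ does not change the decision. It makes $\gamma F_n(a)$ a difference of two evidence lower bounds, so the normalizing constant of $\pi_n$ cancels.

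\section{Accuracy of the LCVB Approximate Posterior}\label{sec:post}
Consistency alone needs no smoothness. We record this first; the proof is a standard change of measure, of the kind used in \cite{ZG,JHR23}.

\begin{proposition}\label{prop:basic}
Suppose that $\omega(\theta)=\sup_a|f(a,\theta)-f_0(a)|$ is measurable, and that $\kappa_n$ and $\Lambda=\log\E_{\pi_n}e^{\lambda\omega}$ are finite for some $\lambda\ge2\gamma$. Then
\[
\sup_a\KL(q_{a,\gamma}\|\pi_n)\le3\kappa_n+2\Lambda,\qquad f_0(\alc)-\inf_{\cA}f_0\le4(\kappa_n+\Lambda)/\lambda.
\]
\end{proposition}

By \cite[Theorem 2]{NWGA}, if $\pi_n\Rightarrow\delta_{\theta_0}$ then any sequence at bounded KL divergence from $\pi_n$ has the same limit. Thus $q_{a,\gamma}$ inherits posterior consistency, uniformly in $a$, when $\kappa_n+\Lambda$ is bounded.

From now on we fix a data sequence along which the assumptions below hold. When they hold almost surely, so do the conclusions. Constants $c,C>0$ may depend on the sequence but not on $n$, and inequalities are meant for all large $n$.

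\begin{assumption}\label{as:post}
The posterior is $\pi_n\propto e^{-nv_n}$ with $v_n\in C^1(\R^d)$ and $\inf v_n=0$. Moreover:
\begin{enumerate}
\item $v_n\to v$ in $C^5(K)$ for a closed ball $K$ centered at $\theta_0$, where $v(\theta_0)=0$ and $H:=\nabla^2v(\theta_0)\succ0$;
\item $\liminf_n\inf_{|\theta-\theta_0|\ge r}v_n>0$ for each $r>0$, and $\int(1+|\theta|)^8e^{-nv_n/4}d\theta\le e^{o(n)}$;
\item $|\nabla v_n|\le C(1+v_n)$ on $\R^d$.
\end{enumerate}
\end{assumption}
The first two conditions are of the type used for Laplace expansions. The third allows exponential growth of $v_n$. The data may be dependent and the model may be misspecified.

\begin{assumption}\label{as:loss}
The set $\cA$ is compact, $f$ is $C^6$ in a neighborhood of $\cA\times\R^d$, and on $\cA\times\R^d$
\[
|f|+|\nabla_\theta f|+|\nabla_af|+|\nabla_a^2f|\le C(1+v_n).
\]
\end{assumption}
This restricts the growth of $\log G$ only. The risk need not be bounded above or bounded away from zero.

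\begin{assumption}\label{as:gap}
$\kappa_n=o(n)$ and $\gamma_n=o(n)$.
\end{assumption}
The proof in \cite{JHR19} goes through a bounded KL gap, whereas here the gap may diverge. The condition on $\gamma_n$ keeps the tilted posteriors near $\theta_0$.

\begin{definition}[Order of a family]
Every family $\cQ$ has \emph{order 1}. It has
\begin{itemize}
\item \emph{order 2} if it is closed under translations;
\item \emph{order 3} if it is closed under invertible affine maps and, for some $L$, every $q\in\cQ$ satisfies $\E_q\exp\{|\theta-\E_q\theta|/(L\sigma_q)\}\le2$, where $\sigma_q^2=\tr\Cov_q(\theta)<\infty$;
\item \emph{order 4} if it has order 3, and either each member is symmetric about its mean or $\cQ$ contains the nondegenerate Gaussians.
\end{itemize}
\end{definition}
The mean-field family has order 2. By Borell's lemma the tail condition holds for all log-concave densities with a universal $L$. Hence the affine images of one log-concave density form a family of order 3, and of order 4 if that density is symmetric. The family of all log-concave densities also has order 4. For a family of order $k$ put
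\begin{equation}\label{eq:eps}
\varepsilon_n:=\Big(\frac{1+\kappa_n}{n}\Big)^{k/2}+\frac{\gamma_n}{n}\mathbf 1\{k=1\}.
\end{equation}
Call a Borel function $\phi$ \emph{$R$-regular} if $\|\phi\|_{C^4(K)}\le R$ and $|\phi|\le R(1+v_n)$ on $\R^d$.

\begin{proposition}\label{prop:post}
Let Assumptions~\ref{as:post}--\ref{as:gap} hold and let $\cQ$ have order $k$. For each fixed $R$, uniformly in $a\in\cA$, $t\in[0,\gamma_n]$ and $R$-regular $\phi$,
\[
\E_{q_{a,t}}\phi=\phi(\theta_0)+o(1)\qquad\text{and}\qquad \E_{q_{a,t}}\phi-\E_{p_{a,t}}\phi=O(\varepsilon_n).
\]
If $k\ge3$, or if $\cQ$ contains the isotropic Gaussians, then $\kappa_n=O(1)$.
\end{proposition}

To describe the leading term, let $T=\nabla^3v(\theta_0)$ and $u_\phi=H^{-1}\nabla\phi(\theta_0)$, and define
\[
M_\phi=\nabla^2\phi(\theta_0)-T[u_\phi,\cdot,\cdot],\qquad
\chi_\phi(\theta)=\phi(\theta)-\big(u_\phi+\tfrac12H^{-1}M_\phi(\theta-\theta_0)\big)\cdot\nabla v(\theta).
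\]
We consider three cases, indexed by their order.
\begin{itemize}
\item[(Q2)] \emph{Mean-field.} The coordinates are partitioned into blocks. The family $\cQ$ is closed under translations, consists of densities that factorize over the blocks, and contains all Gaussians that do so. With $D$ the block diagonal part of $H$, set
\[\cL_2\phi=\tfrac12\tr[(D^{-1}-H^{-1})M_\phi].\]
\item[(Q3)] \emph{Skewed.} Here $d=1$ and $T\ne0$. The family consists of the laws of $\mu+\sigma Z$, $\sigma\ne0$, where $Z$ is log-concave, $\E Z=0$, $\E Z^2=1$ and $\E Z^3=\varsigma\ne0$. Set
\[\cL_3\phi=-\tfrac16\operatorname{sgn}(T)\,|\varsigma|\,H^{-3/2}\chi_\phi'''(\theta_0).\]
\item[(Q4)] \emph{Gaussian.} The family consists of all nondegenerate Gaussians. With $\langle\cdot,\cdot\rangle_H$ the entrywise inner product in linear coordinates where $H=I$, set
\[\cL_4\phi=\tfrac16\langle T,\nabla^3\chi_\phi(\theta_0)\rangle_H.\]
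\end{itemize}
KL projections exist for the full and Gaussian mean-field families and in (Q3) and (Q4). Indeed, KL sublevel sets are weakly compact, and these families are weakly closed among absolutely continuous laws.

\begin{proposition}\label{prop:exact}
Under Assumptions~\ref{as:post}--\ref{as:gap}, in case (Q$k$) and with the same uniformity as above,
\[
n^{k/2}\big(\E_{q_{a,t}}\phi-\E_{p_{a,t}}\phi\big)=\cL_k\phi+o(1).
\]
\end{proposition}
At $t=0$, the operator $\cL_4$ corresponds to the Hermite term of \cite{KR}, and the part of $\cL_2$ involving $\nabla^2\phi$ is the term in \cite{Pl}. The part involving $T$ reflects a displacement of order $n^{-1}$ between the mean-field mean and the posterior mean.

\section{Accuracy of Decisions}\label{sec:dec}
Bounds on the distance between decisions require curvature of the true risk.

\begin{assumption}\label{as:curv}
$A^*=\{a_0\}$ with $a_0$ in the interior of $\cA$, and $\Gamma:=\nabla^2f_0(a_0)\succ0$.
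\end{assumption}

Applying $\cL_k$ componentwise, define the vectors
\[
b_k=\cL_k\big[\nabla_af(a_0,\cdot)\big],\qquad
c_0=\nabla^2_{a\theta}f(a_0,\theta_0)\,(D^{-1}-H^{-1})\,\nabla_\theta f(a_0,\theta_0).
\]

\subsection{Analysis of the NVB Decision Rule}
\begin{proposition}\label{prop:nv}
Let Assumptions~\ref{as:post}--\ref{as:gap} and \ref{as:curv} hold.
\begin{enumerate}
\item Let $\cQ$ be the Gaussians with block diagonal covariance. If the bound in Assumption~\ref{as:loss} also holds with $|\theta|^2$ in place of $v_n$, then
\[
\anv-\ab=-\frac1n\Gamma^{-1}(b_2+\gamma_nc_0)+o\Big(\frac{1+\gamma_n}{n}\Big).
\]
\item In case (Q4), if $\gamma=1$ and $G+|\nabla_aG|+|\nabla_a^2G|\le Ce^{C|\theta|}$, then
\[
n^2(\anv-\ab)\to-\Gamma^{-1}\cL_4\big[\nabla_aG(a_0,\cdot)\big]/G(a_0,\theta_0).
\]
\end{enumerate}
\end{proposition}
The term $\gamma_nc_0$ arises because NVB computes the variance of $f$ from the covariance $D^{-1}/n$ instead of $H^{-1}/n$.

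\subsection{Analysis of the LC Decision Rule}
The next proposition is our main result.

\begin{proposition}\label{prop:lc}
Let Assumptions~\ref{as:post}--\ref{as:gap} hold, let $\cQ$ have order $k$, and let $\varepsilon_n$ be given by \eqref{eq:eps}.
\begin{enumerate}
\item We have $\sup_{a\in\cA}|F_n(a)-B_n(a)|=O(\varepsilon_n)$ and $\operatorname{dist}(\alc,A^*)\to0$.
\item Under Assumption~\ref{as:curv},
\[
|\alc-\ab|=O(\varepsilon_n),\qquad B_n(\alc)-B_n(\ab)=O(\varepsilon_n^2).
\]
\item Under Assumption~\ref{as:curv}, in case (Q$k$),
\[
n^{k/2}(\alc-\ab)\to-\Gamma^{-1}b_k.
\]
\end{enumerate}
\end{proposition}

Comparing part 3 with Proposition~\ref{prop:nv} immediately separates the two methods.

\begin{corollary}
In the setting of Proposition~\ref{prop:nv}(1), if $c_0\ne0$ and $\gamma_n\to\infty$, then $|\alc-\ab|/|\anv-\ab|=O(1/\gamma_n)$.
\end{corollary}

We also obtain limit laws for the decision and its oracle regret. Let $m_n$ be the posterior mode and $J=-\Gamma^{-1}\nabla^2_{a\theta}f(a_0,\theta_0)$.

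\begin{corollary}\label{cor:clt}
Let $\cQ$ have order 2. Suppose that, almost surely, Assumptions~\ref{as:post}, \ref{as:loss} and \ref{as:curv} hold and $\kappa_n+\gamma_n=o(\sqrt n)$. If $\sqrt n(m_n-\theta_0)\Rightarrow\cN(0,\Sigma)$, then for any measurable selection
\[
\sqrt n(\alc-a_0)\Rightarrow Y\sim\cN(0,J\Sigma J^\top),\qquad
n\big(G(\alc,\theta_0)-G(a_0,\theta_0)\big)\Rightarrow\tfrac12G(a_0,\theta_0)Y^\top\Gamma Y.
\]
\end{corollary}
In a well-specified regular model $\Sigma=H^{-1}$, and this is the efficient limit law for $a_0$.

\section{Examples}\label{sec:ex}
\textbf{The newsvendor problem (orders 3 and 4).} We take the model of \cite[Section 5]{JHR19}, with $\gamma=1$. Demand is exponential with rate $\lambda=e^\theta$, the prior on $\lambda$ is inverse-gamma with parameters $\alpha,\beta$, and
\[
G(a,\theta)=ha-\frac h\lambda+(b+h)\frac{e^{-a\lambda}}\lambda,\qquad b,h>0.
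\]
Put $\ell=\log(1+b/h)$. Then $a_0=\ell/\lambda_0$, $G(a_0,\theta_0)=ha_0$ and $\Gamma=\lambda_0/a_0$. Let $\cA\subset(0,\infty)$ be a compact interval with $a_0$ in its interior.

Up to a constant, $v_n=\bar X_ne^\theta-\theta+(\alpha\theta+\beta e^{-\theta})/n$, where $\bar X_n$ is the mean demand. This convex function almost surely satisfies Assumption~\ref{as:post}, with $v=e^y-y-1$ and $y=\theta-\theta_0$. In particular $H=T=1$. Also $G=a\,g(a\lambda)$ with $g(r)=h-h/r+(b+h)e^{-r}/r$. Expanding $g$ at $0$ and $\infty$ shows that $\theta\mapsto\log g(e^\theta)$ has bounded first and second derivatives. This gives Assumption~\ref{as:loss} and the growth condition of Proposition~\ref{prop:nv}(2).

Let $z=e^y-1$. If $\phi=c_1z+c_2z^2+c_3z^3+O(z^4)$, then $\chi_\phi=\phi-(c_1+c_2y)z$ and $\chi_\phi'''(\theta_0)=3c_2+6c_3$. With $r=(1-e^{-\ell z})/\ell$ we find
\begin{align*}
\frac{\partial_aG(a_0,\theta)}{G(a_0,\theta_0)}&=\lambda_0r=\lambda_0\big(z-\tfrac\ell2z^2+\tfrac{\ell^2}6z^3\big)+O(z^4),\\
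\partial_af(a_0,\theta)&=\frac{\lambda_0r}{1-r/(1+z)}=\lambda_0\big(z+(1-\tfrac\ell2)z^2+(\tfrac{\ell^2}6-\ell)z^3\big)+O(z^4).
\end{align*}
For log-normal approximations to the posterior of $\lambda$, it follows that almost surely
\[
n^2(\alc-\ab)\to-\frac{a_0}{12}(2\ell^2-15\ell+6),\qquad
n^2(\anv-\ab)\to-\frac{a_0}{12}(2\ell^2-3\ell).
\]
For $\ell>1/2$, the first limit is smaller in absolute value exactly when $\ell>(9+\sqrt{57})/4$, that is, when $b/h$ exceeds about $62$. Only one of the nine cost ratios in \cite{JHR19} does so. For a family (Q3) we get $n^{3/2}(\alc-\ab)\to|\varsigma|a_0(2\ell^2-15\ell+6)/12$. The orders $n^{-2}$ and $n^{-3/2}$ are therefore attained.

\textbf{A correlated normal mean (order 2).} Let the data be $\cN(\theta,H^{-1})$ in $\R^2$, with $H$ not diagonal, $\theta_0=0$ and a flat prior. Use diagonal Gaussians, $\cA=[-1,1]$ and $f=a^2/2+\theta_1+a(\theta_1+\beta\theta_1^2)$. With $\Delta=(H^{-1})_{11}-1/H_{11}>0$,
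\[
n(\alc-\ab)\to\beta\Delta,\qquad n(\anv-\ab)=(\beta+\gamma_n)\Delta+o(1+\gamma_n).
\]
So the order $n^{-1}$ is attained. For $\gamma=1$, the LCVB error is of smaller order than the NVB error when $\beta=0$, and the reverse holds when $\beta=-1$.

\textbf{A family without translation invariance (order 1).} Let the data be $\cN(\theta,1)$, with $\theta_0=0$ and a flat prior. Take $\gamma=1$, $\cA=[-1,1]$ and $f=a^2/2-a\theta$. Let $\cQ$ consist of the laws $\cN(\mu,100^{-j})$, $j\ge1$, with $\mu\in\R$ for odd $j$ and $\mu\in10^{-j}\mathbb Z$ for even $j$. As required in \cite{JHR19}, it contains a sequence centered at the maximum likelihood estimate with variance of order $1/n$. Also $\kappa_n=O(1)$.

Let $n=100^j$ with $j$ even. The divergence to $p_{a,1}=\cN(\bar X_n-a/n,1/n)$ is at most $1/8$ for the best member of variance $1/n$, and it exceeds $1$ for all other variances. The event $\sqrt n\bar X_n\in[1/4,1/3]$ has a fixed positive probability. On it, $q_{a,1}=\cN(0,1/n)$ for every $a$, so $\alc=0$, while $\ab=n\bar X_n/(n+1)\ge1/(5\sqrt n)$. Hence $O(n^{-1/2})$ cannot be replaced by $o(n^{-1/2})$.

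\appendix
\section{Proof of Proposition~\ref{prop:basic}}
We use the Donsker--Varadhan inequality: for probability measures $\rho,p$ and measurable $g\ge0$,
\begin{equation}\label{eq:dv}
\E_\rho g\le\KL(\rho\|p)+\log\E_pe^g.
\end{equation}
Let $q=q_{a,\gamma}$ and $\kappa'=\KL(q\|\pi_n)\ge\kappa_n$. Comparing $q$ with $q^*$ and applying \eqref{eq:dv} to $\lambda\omega$ gives
\[
\kappa'\le\kappa_n+\gamma\E_q\omega+\gamma\E_{q^*}\omega\le\kappa_n+\tfrac12(\kappa'+\Lambda)+\tfrac12(\kappa_n+\Lambda).
\]
This is the first claim. By \eqref{eq:lc}, $\E_{q^*}f\le F_n(a)\le\E_qf$. Hence $-(\kappa_n+\Lambda)/\lambda\le F_n-f_0\le3(\kappa_n+\Lambda)/\lambda$ on $\cA$, which gives the second. \qed

\section{Proof of Proposition~\ref{prop:post}}
To obtain uniformity it suffices to argue along arbitrary sequences $a=a_n$, $t=t_n$ and $\phi=\phi_n$. Write $p=p_{a,t}$ and $q=q_{a,t}$. Then $p\propto e^{-nw}$, where $w$ is $v_n-(t/n)f(a,\cdot)$ minus its infimum. All statements include the case $t=0$, where $w=v_n$.

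\begin{lemma}\label{lem:w}
We have $w\to v$ in $C^5(K)$. The function $w$ has a unique minimizer $m$, with $m\to\theta_0$ and $|m-m_n|\le C\gamma_n/n$. Put $x=\theta-m$, $W_n(z)=nw(m+z/\sqrt n)$ and $W(z)=z^\top Hz/2$. For some $\delta>0$:
\begin{enumerate}
\item[(a)] $c|x|^2\le w\le C|x|^2$ if $|\theta-\theta_0|\le2\delta$, and $c\le\frac34v_n\le w\le2v_n$ if $|x|>\delta$;
\item[(b)] $|\nabla w|\le C(1+w)$, $\;1+w(\theta+y)\le e^{C|y|}(1+w(\theta))$, and $w\le C|x|^2e^{C|x|}$;
\item[(c)] $\int_{|x|>\delta}|x|^8e^{lw-nw/2}d\theta\le e^{-cn}$ for each fixed $l$;
\item[(d)] $e^{-\beta W_n}\to e^{-\beta W}$ in $L^1((1+|z|^8)dz)$ for $\beta\in\{\frac12,1\}$, and
\begin{equation}\label{eq:mom}
\E_p[|x|^j(1+w)^2]=O(n^{-j/2}),\qquad0\le j\le8.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Assumption~\ref{as:loss} and $t=o(n)$ show that the subtracted infimum tends to zero, that $|w-v_n|\le o(1)(1+v_n)$ uniformly on $\R^d$, and that $w\to v$ in $C^5(K)$. Thus $w(\theta_0)\to0$, while $w$ is bounded away from zero outside every fixed ball about $\theta_0$. Choose $\delta$ so that the ball $|\theta-\theta_0|\le2\delta$ lies in $K$ and $\nabla^2w\succeq H/2$ on it. This gives the existence, uniqueness and convergence of $m$, and (a). Strong convexity and $\nabla v_n(m)=(t/n)\nabla_\theta f(a,m)$ give the bound on $|m-m_n|$.

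The first bound in (b) follows from Assumptions~\ref{as:post}(3) and \ref{as:loss}. It says that $\log(1+w)$ is Lipschitz, which together with (a) gives the other two. For $|x|>\delta$ we have
\[
e^{lw-nw/2}\le e^{-nv_n/3}\le e^{-cn}e^{-nv_n/4},
\]
so (c) follows from Assumption~\ref{as:post}(2). On $|z|\le\delta\sqrt n$ we have $W_n\ge c|z|^2$, and $W_n\to W$ locally uniformly. Dominated convergence and (c) give (d).
\end{proof}

\begin{lemma}\label{lem:energy}
We have $\E_qw\le C\{(1+\kappa_n)/n+\gamma_n^2/n^2\}$. If $\cQ$ has order 2, then $\E_qw\le C(1+\kappa_n)/n$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:dv} to $nw/2$ and use Lemma~\ref{lem:w}(d). For every density $\rho$,
\begin{equation}\label{eq:energy}
n\E_\rho w\le2\KL(\rho\|p)+C.
\end{equation}
In particular $n\E_{q^*}v_n\le C(1+\kappa_n)$. Let $q^*_y$ be the translate of $q^*$ by $y$. Translation preserves entropy, and the normalizing constants of $e^{-nw}$ and $e^{-nv_n}$ are both of order $n^{-d/2}$. Therefore
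\[
\KL(q^*_y\|p)\le\kappa_n+n\E_{q^*}w(\theta+y)+C.
\]
For a general family take $y=0$, and note that $w\le Cv_n+C|m-m_n|^2$ by Lemma~\ref{lem:w}(a). For a family of order 2 take $y=m-m_n$. Then $w(\theta+y)\le Cv_n(\theta)$, by (a) when $|\theta-m_n|\le\delta$ and by (a) and (b) otherwise. In both cases $\KL(q\|p)\le\KL(q^*_y\|p)$, and \eqref{eq:energy} completes the proof.
\end{proof}

\begin{lemma}\label{lem:qmom}
If $\cQ$ has order 3 or contains the isotropic Gaussians, then $\kappa_n=O(1)$. If it has order 3, then $\E_q[|x|^je^{l|x|}]=O(n^{-j/2})$ for all fixed $j,l\ge0$. In particular, \eqref{eq:mom} then holds for $q$.
\end{lemma}
\begin{proof}
There is a fixed density $\rho$ with finite entropy and an exponential moment such that $\cQ$ contains the law of $m+Z/\sqrt n$, $Z\sim\rho$. For order 3 take $\rho=q^*$ at one large sample size, and otherwise take a standard Gaussian. The divergence of this law to $p$ is
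\[
\int\rho\log\rho+\E_\rho W_n+\log\int e^{-W_n},
\]
which is bounded by Lemma~\ref{lem:w}(b) and (d). Taking $t=0$ gives $\kappa_n=O(1)$.

Now assume order 3, and let $\tau^2=\E_q|x|^2=|\E_qx|^2+\sigma_q^2$. Then $\E_qe^{|x|/(L\tau)}\le2e^{1/L}$. Hence $\E_q|x|^4\le C\tau^4$, and the Paley--Zygmund inequality gives $q(|x|^2\ge\tau^2/2)\ge c$. Since $w\ge c\min(|x|^2,1)$ and $\E_qw\le C/n$, we get $\tau^2\le C/n$. The exponential moment bound now gives the stated moments. Finally, $1+w\le e^{C|x|}$.
\end{proof}

\begin{lemma}\label{lem:stein}
Let $\xi(x)=u+Sx$ for a vector $u$ and a matrix $S$. Then $\E_p[\xi\cdot\nabla w]=\tr S/n$. The same identity holds for $q$ if $\cQ$ has order 3, or if $\cQ$ has order 2 and $S=0$.
\end{lemma}
\begin{proof}
The field $\xi e^{-nw}$ and its divergence are integrable by Lemma~\ref{lem:w}. So the divergence integrates to zero, which is the claim for $p$. For small $|r|$, the image of $q$ under $\theta\mapsto\theta+r\xi$ belongs to $\cQ$. Its divergence to $p$ exceeds that of $q$ by
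\[
-\log\det(I+rS)+n\E_q[w(\theta+r\xi)-w(\theta)].
\]
This expression is minimized at $r=0$. The derivative of the integrand is bounded by $C|\xi|e^{C|r\xi|}(1+w)$. This bound is integrable by Lemma~\ref{lem:energy} if $S=0$, and by Lemma~\ref{lem:qmom} otherwise. Differentiating at $r=0$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:hell}
If $\cQ$ contains the nondegenerate Gaussians, then $\KL(q\|p)=O(1/n)$, and for every square integrable $g$,
\begin{equation}\label{eq:hell}
|\E_qg-\E_pg|\le Cn^{-1/2}(\E_qg^2+\E_pg^2)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $H_w=\nabla^2w(m)$, $\nu=\cN(0,H_w^{-1})$ and $\Delta(z)=W_n(z)-z^\top H_wz/2$. Comparison with $\cN(m,H_w^{-1}/n)$ gives
\[
\KL(q\|p)\le\E_\nu\Delta+\log\E_\nu e^{-\Delta}\le\E_\nu[\Delta+e^{-\Delta}-1].
\]
On $|z|\le\delta\sqrt n$ we have $|\Delta|\le C|z|^3/\sqrt n$. Since $\Delta+e^{-\Delta}-1\le\Delta^2\max(1,e^{-\Delta})$, this region contributes at most $Cn^{-1}\int|z|^6e^{-c|z|^2}dz$. The rest is exponentially small by Lemma~\ref{lem:w}(b) and (c). The Cauchy--Schwarz inequality and $\int(\sqrt q-\sqrt p)^2\le\KL(q\|p)$ give \eqref{eq:hell}.
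\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:post}]
With $H_w=\nabla^2w(m)$, define
\begin{gather*}
u=H_w^{-1}\nabla\phi(m),\qquad M=\nabla^2\phi(m)-\nabla^3w(m)[u,\cdot,\cdot],\qquad S=\tfrac12H_w^{-1}M,\\
\psi=\phi-\phi(m)-u\cdot\nabla w,\qquad\chi=\psi-(Sx)\cdot\nabla w.
\end{gather*}
Near $m$, both $\psi$ and $(Sx)\cdot\nabla w$ equal $x^\top Mx/2+O(|x|^3)$, and $\chi$ is bounded in $C^4$. Let $U=\nabla^3\chi(m)$ and $P(x)=U[x,x,x]/6$. Use Taylor's theorem for $|x|\le\delta$, and Lemma~\ref{lem:w}(a) and (b) for $|x|>\delta$. On all of $\R^d$ we obtain
\begin{equation}\label{eq:env}
\begin{aligned}
|\phi-\phi(m)|&\le C(\sqrt w+w),&\qquad|\psi|&\le Cw,\\
|\chi|&\le C|x|^3(1+w),&|\chi-P|&\le C|x|^4(1+w).
\end{aligned}
\end{equation}
By Lemma~\ref{lem:stein}, the difference $\E_q\phi-\E_p\phi$ equals $\E_q\psi-\E_p\psi$ if $k\ge2$, and equals $\E_q\chi-\E_p\chi$ if $k\ge3$. Also $\E_pw\le C/n$ by \eqref{eq:energy}.

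The first bound in \eqref{eq:env} and Lemma~\ref{lem:energy} give $\E_q\phi=\phi(\theta_0)+o(1)$ and the case $k=1$. The second bound gives $k=2$. The third, with \eqref{eq:mom} and Lemma~\ref{lem:qmom}, gives $k=3$. If $k=4$ and $\cQ$ contains the Gaussians, apply \eqref{eq:hell} to $\chi$, whose second moments are $O(n^{-3})$.

It remains to treat $k=4$ with symmetric members. By the last bound in \eqref{eq:env}, it suffices to show that $\E_qP$ and $\E_pP$ are $O(n^{-2})$. From $\E_q\nabla w=0$ and $|\nabla w-H_wx|\le C|x|^2(1+w)$ we get $\bar x:=\E_qx=O(1/n)$. The centered third moments of $q$ vanish, so
\begin{equation}\label{eq:qP}
\E_qP=P(\bar x)+\tfrac12U[\bar x,\Cov_q(x)]=O(n^{-2}).
\end{equation}
For $p$, discard $|x|>\delta$ by Lemma~\ref{lem:w}(c). Since $P$ is odd, $e^{-W_n}$ may be replaced by its odd part on the remaining ball. There
\[
\tfrac{\sqrt n}2\big(e^{-W_n(z)}-e^{-W_n(-z)}\big)\to-\tfrac16T[z,z,z]e^{-W(z)},
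\]
and the left side is bounded in absolute value by $C|z|^3e^{-c|z|^2}$. Hence, with $Z\sim\cN(0,H^{-1})$,
\begin{equation}\label{eq:pP}
n^2\E_pP=-\tfrac1{36}\E\big[U[Z,Z,Z]\,T[Z,Z,Z]\big]+o(1),
\end{equation}
which is bounded. The claim about $\kappa_n$ is in Lemma~\ref{lem:qmom}.
\end{proof}

\section{Proof of Proposition~\ref{prop:exact}}
We keep the notation above. In all three cases $\kappa_n=O(1)$. Since $m\to\theta_0$, $w\to v$ in $C^5(K)$ and $\phi$ is bounded in $C^4(K)$, we have $M-M_\phi\to0$ and $U-\nabla^3\chi_\phi(\theta_0)\to0$.

\emph{Case (Q2).} Let $\rho_n$ be the law of $\sqrt n\,x$ under $q$. These laws are tight, because $\E_{\rho_n}W_n\le C$ and $W_n\ge c\min(|z|^2,n)$. From any subsequence, extract a further one along which $\rho_n\Rightarrow\rho$ and $M\to M_\infty$. The limit $\rho$ factorizes over the blocks.

Let $r_{n,\beta}\propto e^{-\beta W_n}$ and $r_\beta\propto e^{-\beta W}$. Then
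\begin{equation}\label{eq:split}
\KL(\rho_n\|r_{n,1})=\KL(\rho_n\|r_{n,1/2})+\tfrac12\E_{\rho_n}W_n+\log\frac{\int e^{-W_n}}{\int e^{-W_n/2}},
\end{equation}
and the same identity holds for $\rho$, $r_\beta$ and $W$. The last term converges by Lemma~\ref{lem:w}(d). The lower limit of each of the other two terms on the right is at least its counterpart for $\rho$. This follows from the joint weak lower semicontinuity of KL \cite{Po} and from Fatou's lemma, respectively.

Let $\nu=\cN(0,D^{-1})$. Optimality of $q$ and dominated convergence give
\[
\KL(\rho\|r_1)\le\limsup_n\KL(\rho_n\|r_{n,1})\le\lim_n\KL(\nu\|r_{n,1})=\KL(\nu\|r_1).
\]
Let $\mu$ be the mean of $\rho$. Its covariance is block diagonal, so direct calculation gives
\[
\KL(\rho\|r_1)=\KL(\nu\|r_1)+\KL(\rho\|\cN(\mu,D^{-1}))+\tfrac12\mu^\top H\mu.
\]
Hence $\rho=\nu$. The left side of \eqref{eq:split} therefore converges to its counterpart for $\nu$, and this forces $\E_{\rho_n}W_n\to\E_\nu W$.

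The functions $\Psi_n(z)=n\psi(m+z/\sqrt n)$ converge locally uniformly to $z^\top M_\infty z/2$, and $|\Psi_n|\le CW_n$. Fatou's lemma applied to $CW_n\pm\Psi_n$ yields $n\E_q\psi\to\frac12\tr(M_\infty D^{-1})$. Lemma~\ref{lem:w} gives $n\E_p\psi\to\frac12\tr(M_\infty H^{-1})$. Subtracting proves this case.

\emph{Moments in cases (Q3) and (Q4).} Lemma~\ref{lem:stein} gives $\E_q[\nabla w\,x^\top]=I/n$ and $\E_q\nabla w=0$. Expanding $\nabla w$ at $m$ and using Lemma~\ref{lem:qmom}, we get
\begin{equation}\label{eq:two}
n\Cov_q(x)\to H^{-1},\qquad nH\bar x\to-\tfrac12T[\cdot,H^{-1}].
\end{equation}

\emph{Case (Q3).} Let $q$ be the law of $\mu+\sigma Z$. By \eqref{eq:two}, $n\sigma^2\to1/H$ and $\E_qx^3=\sigma^3\varsigma+O(n^{-2})$. The law $\tilde q$ of $\mu-\sigma Z$ lies in $\cQ$. It has the same entropy, mean and variance as $q$, and it satisfies the moment bounds of Lemma~\ref{lem:qmom}. By optimality of $q$,
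\[
0\le\E_{\tilde q}w-\E_qw=-\tfrac13w'''(m)\sigma^3\varsigma+O(n^{-2}).
\]
So $\sigma^3\varsigma T<0$ for large $n$, and $n^{3/2}\sigma^3\varsigma\to-\operatorname{sgn}(T)|\varsigma|H^{-3/2}$. By \eqref{eq:env} and \eqref{eq:pP}, $\E_q\chi-\E_p\chi=U\sigma^3\varsigma/6+O(n^{-2})$, which proves this case.

\emph{Case (Q4).} Applying \eqref{eq:hell} to $\chi-P$ gives $\E_q\chi-\E_p\chi=\E_qP-\E_pP+O(n^{-5/2})$. Work in coordinates where $H=I$, and write $\bar U_i=\sum_jU_{ijj}$ and $\bar T_i=\sum_jT_{ijj}$. By \eqref{eq:qP} and \eqref{eq:two},
\[
n^2\E_qP=-\tfrac14\bar U\cdot\bar T+o(1).
\]
By Wick's formula, the expectation in \eqref{eq:pP} is $6\langle U,T\rangle+9\bar U\cdot\bar T$. Thus
\[
n^2\E_pP=-\tfrac16\langle U,T\rangle-\tfrac14\bar U\cdot\bar T+o(1).
\]
Subtracting completes the proof. \qed

\section{Proof of Proposition~\ref{prop:nv}}
The components of $f(a,\cdot)$, $\nabla_af(a,\cdot)$ and $\nabla^2_af(a,\cdot)$ are $R$-regular, with one $R$ for all $a$. For $R$-regular $\phi$ we have $|\phi-\phi(m)-\nabla\phi(m)\cdot x|\le C|x|^2(1+w)$. Lemma~\ref{lem:w}(d) therefore gives, uniformly in $a$, $t$ and $R$-regular $\phi,\tilde\phi$,
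\begin{equation}\label{eq:cov}
n\Cov_{p_{a,t}}(\phi,\tilde\phi)=\nabla\phi(\theta_0)^\top H^{-1}\nabla\tilde\phi(\theta_0)+o(1).
\end{equation}
We may differentiate under the integral in \eqref{eq:bayes}, because $(1+v_n)^2e^{C\gamma(1+v_n)-nv_n}$ is integrable. This gives
\[
\nabla B_n(a)=\E_{p_{a,\gamma}}\nabla_af,\qquad
\nabla^2B_n(a)=\E_{p_{a,\gamma}}\nabla_a^2f+\gamma\Cov_{p_{a,\gamma}}(\nabla_af),
\]
as well as
\begin{equation}\label{eq:path}
B_n(a)=\frac1\gamma\int_0^\gamma\E_{p_{a,t}}f(a,\theta)\,dt.
\end{equation}
Since $\gamma=o(n)$, it follows that $B_n\to f_0$ uniformly on $\cA$, together with its first two derivatives.

Under Assumption~\ref{as:curv}, fix $c_*>0$ and a closed ball $V\subset\cA$ centered at $a_0$ on which $\nabla^2f_0\succeq4c_*I$. The next lemma does not require a differentiable objective.

\begin{lemma}\label{lem:dec}
Let $\Phi_n\to f_0$ uniformly on $\cA$, and let $\hat a_n$ minimize $\Phi_n$. Suppose that there are vectors $g_n(a)$ with
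\begin{equation}\label{eq:sub}
\Phi_n(a')\ge\Phi_n(a)+g_n(a)\cdot(a'-a)+c_*|a'-a|^2,\qquad a,a'\in V.
\end{equation}
Then $|\hat a_n-\ab|\le\sup_V|g_n-\nabla B_n|/c_*$. Suppose in addition that $e_n\to0$, $d_n=O(e_n)$, and $g_n(a_n)-\nabla B_n(a_n)=d_n+o(e_n)$ whenever $a_n\to a_0$. Then $\hat a_n-\ab=-\Gamma^{-1}d_n+o(e_n)$.
\end{lemma}
\begin{proof}
Both $\hat a_n$ and $\ab$ tend to $a_0$, so eventually $\nabla B_n(\ab)=0$. Taking $a'=\hat a_n$ in \eqref{eq:sub} gives $|\hat a_n-a|\le|g_n(a)|/c_*$ for all $a\in V$. For the first claim take $a=\ab$. For the second take $a=\ab-\Gamma^{-1}d_n$. At this point $\nabla B_n(a)=-d_n+o(e_n)$, so $g_n(a)=o(e_n)$.
\end{proof}

\begin{proof}[Proof of part 1]
Write $q^*=\cN(\mu_n,\Sigma_n/n)$. The proof of case (Q2), with $t=0$, shows that $\mu_n\to\theta_0$ and $\Sigma_n\to D^{-1}$. Thus $q^*$ itself satisfies Assumption~\ref{as:post}, with a quadratic potential and with $D$ in place of $H$. The extra growth condition gives Assumption~\ref{as:loss} for this potential.

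Consequently $N_n\to f_0$ with two derivatives, and \eqref{eq:sub} holds for $\Phi_n=N_n$ and $g_n=\nabla N_n$. Also \eqref{eq:cov} holds for $\tilde p_{a,t}\propto G(a,\cdot)^tq^*$, with $D$ in place of $H$. Differentiating the tilted expectations in $t$ gives
\[
\nabla N_n-\nabla B_n=\E_{q^*}\nabla_af-\E_{\pi_n}\nabla_af+\int_0^\gamma\big\{\Cov_{\tilde p_{a,t}}(\nabla_af,f)-\Cov_{p_{a,t}}(\nabla_af,f)\big\}dt.
\]
Along $a_n\to a_0$, this equals $(b_2+\gamma c_0)/n+o((1+\gamma)/n)$ by Proposition~\ref{prop:exact} and \eqref{eq:cov}. Apply Lemma~\ref{lem:dec}.
\end{proof}

\begin{proof}[Proof of part 2]
Let $\phi$ be $G(a,\cdot)$ or a component of its first two derivatives in $a$. Let $\zeta$ be a smooth cutoff with compact support that equals $1$ on $K$. Then $\zeta\phi$ is $R$-regular, uniformly in $a$. The expectation of $(1-\zeta)\phi$ is exponentially small under $q^*$, by Gaussian tails and \eqref{eq:two}. The same is true under $\pi_n$, by Lemma~\ref{lem:w}(c) and $|\phi|\le e^{C(1+v_n)}$.

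Proposition~\ref{prop:exact} now gives $\E_{q^*}\phi-\E_{\pi_n}\phi=n^{-2}(\cL_4\phi+o(1))$. Thus $N_n\to f_0$ with two derivatives. Since $\nabla_aG(a_0,\theta_0)=0$, along $a_n\to a_0$ we have
\[
n^2(\nabla N_n-\nabla B_n)=n^2\Big(\frac{\E_{q^*}\nabla_aG}{\E_{q^*}G}-\frac{\E_{\pi_n}\nabla_aG}{\E_{\pi_n}G}\Big)\to\frac{\cL_4[\nabla_aG(a_0,\cdot)]}{G(a_0,\theta_0)}.
\]
Apply Lemma~\ref{lem:dec}.
\end{proof}

\section{Proof of Proposition~\ref{prop:lc}}
Fix $a$. The function $t\mapsto\max_{q\in\cQ}\{t\E_qf-\KL(q\|\pi_n)\}$ is convex on $[0,\gamma]$ and equals $-\kappa_n$ at $t=0$. At each $t$ it has the subgradient $\E_{q_{a,t}}f$. These subgradients are bounded by Proposition~\ref{prop:post}, so the function is Lipschitz and its increment is their integral. Together with \eqref{eq:path}, this gives
\[
F_n(a)-B_n(a)=\frac1\gamma\int_0^\gamma\big(\E_{q_{a,t}}f-\E_{p_{a,t}}f\big)dt=O(\varepsilon_n)
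\]
uniformly in $a$. Hence $F_n\to f_0$ uniformly. Compactness of $\cA$ and continuity of $f_0$ complete part 1.

For $a,a'\in V$, use $q_{a,\gamma}$ as a competitor in the maximum that defines $F_n(a')$. This gives
\[
F_n(a')-F_n(a)\ge\E_{q_{a,\gamma}}[f(a',\theta)-f(a,\theta)].
\]
Since $\E_{q_{a,\gamma}}v_n<\infty$, the right side can be differentiated twice in $a'$. By Proposition~\ref{prop:post}, its Hessian converges to $\nabla^2f_0(a')$ uniformly in $a$ and $a'$. Therefore \eqref{eq:sub} holds with $\Phi_n=F_n$ and $g_n(a)=\E_{q_{a,\gamma}}\nabla_af(a,\theta)$. Moreover,
\[
g_n(a)-\nabla B_n(a)=\E_{q_{a,\gamma}}\nabla_af-\E_{p_{a,\gamma}}\nabla_af.
\]
This difference is uniformly $O(\varepsilon_n)$ by Proposition~\ref{prop:post}. In case (Q$k$), it equals $n^{-k/2}(b_k+o(1))$ along $a_n\to a_0$ by Proposition~\ref{prop:exact}. Lemma~\ref{lem:dec} gives both statements about $\alc-\ab$. Finally, $\nabla B_n(\ab)=0$ and $\nabla^2B_n$ is bounded, so $B_n(\alc)-B_n(\ab)=O(\varepsilon_n^2)$. \qed

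\section{Proof of Corollary~\ref{cor:clt}}
Lemma~\ref{lem:stein} and \eqref{eq:env} give $\E_p\phi=\phi(m)+\E_p\psi=\phi(m)+O(1/n)$. Since $|m-m_n|\le C\gamma_n/n$, almost surely
\[
0=\nabla B_n(\ab)=\nabla_af(\ab,m_n)+o(n^{-1/2}).
\]
Expanding at $(a_0,\theta_0)$ gives $\ab-a_0=(J+o(1))(m_n-\theta_0)+o(n^{-1/2})$. By Proposition~\ref{prop:lc}, $\alc-\ab=o(n^{-1/2})$. Slutsky's lemma gives the first limit. The second follows from Taylor's theorem, because $\nabla_aG(a_0,\theta_0)=0$ and $\nabla_a^2G(a_0,\theta_0)=G(a_0,\theta_0)\Gamma$. \qed

\end{document}
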